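\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Undecidable controllability of Fibonacci manipulators]{Local controllability of periodically weighted Fibonacci manipulators is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the planar Fibonacci manipulator of Lai, Loreti and Vellucci with right-angle joints, when its link lengths $f_k/q^k$ are multiplied by a periodic sequence of positive weights. Let $\varphi$ be the Golden Ratio, let $\tau$ be the Tribonacci constant, and fix a rational power $q>\varphi$ of $\varphi$. If $q<\varphi\tau$, no algorithm decides from the (algebraic) weights whether the manipulator is locally controllable, whether its workspace has positive area, or whether it has dimension two. If $q>\varphi\tau$, the area is always zero. For $q=\varphi^2$ integer weights suffice, and there is a single such manipulator for which reachability of a given algebraic point is undecidable. Similar results hold for the set of total lengths and for rational linear recurrences.
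\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find out how far the controllability of manipulators with Fibonacci links can be read off from their design.

Lai, Loreti and Vellucci \cite{LLV} introduced a planar snake-like robot whose $k$-th link has length $f_k/q^k$, where $f_k$ is a Fibonacci number and $q$ exceeds the Golden Ratio $\varphi$. One binary control extends or retracts each link, and another turns it by a fixed angle or leaves it straight. They proved that the total lengths fill an interval exactly when $q\le1+\sqrt3$. For rational angles they gave a range of $q$ in which the workspace contains a neighborhood of the origin; for a right angle it is $q\le(6+\sqrt{34})^{1/4}$. Total lengths for larger $q$ are studied in \cite{Lai}. These works build on the connection between finite control sets and non-integer bases found by Chitour and Piccoli \cite{CP}, and they are meant as a foundation for inverse kinematics algorithms like that of \cite{EC}.

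A designer would like such criteria for a robot made of modules, each consisting of several links in chosen proportions. The lengths are then $c_kf_k/q^k$ with $(c_k)$ periodic. We show that for this class no general criterion can be effective.

The closest undecidability results concern richer systems. Dube \cite{Dube} proved that it is undecidable whether a planar self-affine set meets the diagonal. Jolivet and Kari \cite{JK} proved that having empty interior is undecidable for planar graph-directed self-affine sets with three states. In both works the maps have different linear parts. Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{FOPSW} proved that reachability is undecidable for linear systems whose control set is a finite union of affine subspaces. By contrast, the total length of our robot is the scalar output of a stable linear system with one unconstrained binary input. For lengths $\lambda^k$ with $\lambda$ rational, reachability is a case of the target discounted-sum problem, which is left open in \cite{BHO}.

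The set of total lengths is also the set of subsums of a positive series. By \cite{GN,NS} it is therefore a finite union of intervals, a Cantor set, or a \emph{Cantorval}, the type that has both interior points and infinitely many gaps. Recognizing the type from the series is Problem 1 of the survey \cite{GP}. Our results show that this problem has no algorithmic solution even for linear recurrence sequences.

\subsection{Short description of the main results}
Let the joints turn by a right angle, let $q$ be a rational power of $\varphi$, and let $\tau=1.839\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. Theorem \ref{tW} states that local controllability, with the periodic weights as input, is undecidable for $\varphi<q<\varphi\tau$ and impossible for $q>\varphi\tau$. Theorem \ref{tL} is the analogue for total lengths, with threshold $2\varphi$. Theorem \ref{tI} gives one manipulator, with $q=\varphi^2$ and integer weights, for which solvability of the exact inverse kinematic problem is undecidable. Theorem \ref{tQ} transfers these results to rational linear recurrences.

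The mechanism is Binet's formula
\begin{equation}\label{binet}
\frac{f_k}{q^k}=\frac{\varphi}{\sqrt5}\Big(\frac\varphi q\Big)^k\big(1+(-1)^k\varphi^{-2k-2}\big).
\end{equation}
It shows that a link acts twice: at its own scale, and again, as an \emph{echo}, at a much finer scale. We choose the weights so that each scale imposes one inequality on a few controls, and we let the echoes carry information between distant scales. The inequalities can then be contradictory only when the digits of the target set up a halting computation.

Several ingredients have precedents. Computing with two different speeds is the idea behind \cite{Dube,JK}, and our circuit is laid out like the hyperbolic tilings of Robinson \cite{Rob}. Gates that must work against adversarial constraints occur in the theory of choosability \cite{ERT}. The use of almost integer powers of $\varphi$ as frequencies goes back to Erd\H{o}s \cite{Erd}, and Lemma \ref{block} adapts the random subset sums of Erd\H{o}s and R\'enyi \cite{ER}.

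\subsection{Organization of the paper}
Section \ref{smodel} contains the model and the statements. In Section \ref{scircuit} we turn a Turing machine into a periodic system of inequalities. In Section \ref{slinks} we build the links. In Section \ref{sreach} we describe the reachable set by means of the inequalities and prove the theorems.

\tableofcontents

\section{A model for a modular snake-like robot}\label{smodel}

Let $\ell=(\ell_k)_{k\ge0}$ be positive and summable. As in \cite{LLV}, with rotation angle $\pi/2$, the \emph{asymptotic reachable workspace} and the set of \emph{total lengths} are
\begin{align*}
W(\ell)&:=\Big\{\sum_{k\ge0}u_k\ell_k(-i)^{v_0+\dots+v_k}\ \Big|\ u_k,v_k\in\{0,1\}\Big\},\\
L(\ell)&:=\Big\{\sum_{k\ge0}u_k\ell_k\ \Big|\ u_k\in\{0,1\}\Big\}.
\end{align*}
The manipulator is \emph{locally controllable} if $W(\ell)$ contains a neighborhood of $0$. We put $f_0=f_1=1$, $f_{k+2}=f_{k+1}+f_k$ and consider
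\begin{equation}\label{model}
\ell_k=c_k\frac{f_k}{q^k},\qquad c_{k+m}=c_k>0.
\end{equation}
The ratio $q$ is fixed. An instance is a list $(c_0,\dots,c_{m-1})$ of arbitrary length. We write $\overline{\dim}_B$ for upper box dimension.

\begin{theorem}\label{tW}
Let $q>\varphi$ be a rational power of $\varphi$.
\begin{enumerate}
\item[(a)] If $q<\varphi\tau$, then from any Turing machine one can compute weights in $\QQ(\varphi,q)$ with the following property. If the machine does not halt on the blank tape, the manipulator \eqref{model} is locally controllable. If it halts, $\overline{\dim}_BW(\ell)<2$. For $q=\varphi^2$ the weights can be taken to be integers.
\item[(b)] If $q>\varphi\tau$, then $W(\ell)$ has zero area for all periodic weights.
\end{enumerate}
\end{theorem}

In case (a), therefore, local controllability, non-empty interior, positive area and full Hausdorff or box dimension are all undecidable.

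\begin{theorem}\label{tL}
Let $q>\varphi$ be a rational power of $\varphi$.
\begin{enumerate}
\item[(a)] If $q<2\varphi$, then from any Turing machine one can compute weights in $\QQ(\varphi,q)$ such that $L(\ell)$ is a Cantorval if the machine does not halt on the blank tape, and a Cantor set with $\overline{\dim}_BL(\ell)<1$ if it does. For $q=\varphi^2$ the weights can be taken to be integers.
\item[(b)] If $q>2\varphi$, then $L(\ell)$ has zero measure for all periodic weights.
\end{enumerate}
\end{theorem}

Neither threshold is a rational power of $\varphi$, because $2$ is not a unit and $\QQ(\tau)\cap\QQ(\varphi)=\QQ$. So both theorems cover all rational powers $q>\varphi$.

\begin{theorem}\label{tI}
Let $q=\varphi^2$. There is a periodic sequence of positive integer weights such that no algorithm decides whether a given point of $\QQ(\sqrt5,i)$ lies in $W(\ell)$. The same holds, with other integer weights, for points of $\QQ(\sqrt5)$ and $L(\ell)$.
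\end{theorem}

\begin{theorem}\label{tQ}
The alternatives in Theorems \ref{tW}(a) and \ref{tL}(a) can also be realized, effectively, by positive rational sequences satisfying
\[
\ell_{k+2m}=(2^{-M}+2^{-5M})\ell_{k+m}-2^{-6M}\ell_k,\qquad m=2M,
\]
where the integer $M$ depends on the machine. Theorem \ref{tI} holds for sequences of this kind, with rational targets.
\end{theorem}

Parts (b) are proved at the end of this section. The other proofs are completed in Section \ref{sproofs}.

We treat the line ($d=1$) and the plane ($d=2$) together. Identify $\CC$ with $\RR^2$. From now on $|x|$ is the \emph{$\ell^1$ norm} of $x\in\RR^d$, and $\|x\|$ is the $\ell^1$ distance from $x$ to $\ZZ^d$. Put
\[
\begin{array}{llll}
D=\{0,1\},&\tau_1=2,&E=L(\ell)&\text{if }d=1,\\
D=\{0,\pm1,\pm i\},&\tau_2=\tau,&E=W(\ell)&\text{if }d=2.
\end{array}
\]
For $d=1$ every word over $D$ is called \emph{admissible}. For $d=2$ a word is admissible if any two successive nonzero digits $a_j,a_k$ satisfy $a_k/a_j=(-i)^t$ for some $0\le t\le k-j$. Then $E$ is the set of sums $\sum a_k\ell_k$ for which $(1,a_0,a_1,\dots)$ is admissible. Note that admissible words separated by two zeros concatenate to an admissible word.

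\begin{lemma}\label{count}
There are $\tau_d^{dn+o(n)}$ admissible words of length $n$.
\end{lemma}
\begin{proof}
Let $d=2$. A nonzero digit at distance $j$ from the preceding one has $\min\{j+1,4\}$ possible values. So the growth rate is $1/t$, where $t>0$ solves $2t+3t^2+4t^3/(1-t)=1$, that is, $t^3+t^2+3t=1$. Squaring $\tau(\tau^2-1)=\tau^2+1$ shows that $t=\tau^{-2}$.
\end{proof}

For the lengths \eqref{model}, the set $E$ is thus covered by $\tau_d^{dn+o(n)}$ balls of radius $O((\varphi/q)^n)$. This proves Theorems \ref{tW}(b) and \ref{tL}(b).

For the rest of the paper we fix $d$, a base $\theta\in\{\varphi,2\}$ and a rational $\kappa>1$ such that
\[
\lambda:=\theta^{-2/(\kappa-1)}>1/\tau_d.
\]
This forces $\kappa>2$. We shall construct lengths
\begin{equation}\label{ell}
\ell_k=p_k\big(1+(-1)^k\theta^{-2k-2}\big),\qquad p_{k+m}=\lambda^mp_k>0.
\end{equation}
If $\theta=\varphi$, $q=\varphi^r$ and $\kappa=(r+1)/(r-1)$, then $\lambda=\varphi/q$. By \eqref{binet}, the lengths \eqref{ell} are then of the form \eqref{model} with $c_k=p_k\lambda^{-k}$, up to the common factor $\varphi/\sqrt5$. The arithmetic property of $\theta$ that we use is
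\begin{equation}\label{pisot}
\|c\,\theta^j\|\le|c|\,\theta^{-|j|}\qquad(c,j\in\ZZ).
\end{equation}
For $\theta=\varphi$ it follows from $\varphi^j+(-\varphi)^{-j}\in\ZZ$.

\section{A periodic circuit simulating a Turing machine}\label{scircuit}

\subsection{Rows of a computation}
Let $\Gamma$ be a finite alphabet containing $\langle$, $\rangle$, $*$ and $\dagger$. Put $\Gamma'=\Gamma\setminus\{\langle,\rangle,*\}$ and let $F:\Gamma^2\to\Gamma'$. A \emph{configuration} is $*$ or a word $\langle y_1\dots y_r\rangle$ with $y_j\in\Gamma'$. Its successor is defined by
\[
*\mapsto\langle\,\rangle,\qquad
\langle y_1\dots y_r\rangle\mapsto\langle F(y_0,y_1)\dots F(y_r,y_{r+1})\rangle,
\]
where $y_0$ and $y_{r+1}$ are the two brackets. A configuration \emph{halts} if $\dagger$ occurs in it or in one of its iterated successors.

Two such steps simulate one step of a Turing machine. The first forms the pairs of neighboring cells, reading brackets as blanks. The second applies the transition rule to the triple given by two overlapping pairs, and writes $\dagger$ when the machine stops. We let $F$ send the pair of brackets to the initial cell. Then $*$ halts exactly when the machine halts on the blank tape. A universal machine gives one $F$ for which halting of configurations is undecidable.

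We lay out computations on $\ZZ$, whose elements we call \emph{sites}. The site $s^*:=\lceil\kappa s\rceil$ is called a \emph{head}, and $s$ is its \emph{parent}. Since $\kappa>2$, we have $(s+1)^*\ge s^*+2$.

Fix a first site $s_1\ge1$ and a set $\Gamma_0\subset\Gamma$. A site $s\ge s_1$ may receive a \emph{letter} in $\Gamma\cup\{\circ\}$ and a \emph{memory} in $\Gamma$; earlier sites receive nothing. Some sites are declared \emph{seeds}. A seed has a prescribed letter in $\Gamma_0$ and no memory. The other sites follow the rules below, and receive nothing if no rule applies.
\begin{enumerate}
\item[(R1)] A head whose parent has letter $\langle$ or $*$ receives the letter $\langle$. Its memory is $\langle$ in the first case and $\rangle$ in the second.
\item[(R2)] Let the parent of a head $s$ have any other letter $y'$, and let $s-1$ have memory $y$. If $y'=\circ$, then $s$ receives letter $\circ$ and memory $y$. Otherwise it receives letter $F(y,y')$ and memory $y'$.
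\item[(R3)] Let $s$ not be a head, and let $s-1$ have memory $y$. If $y$ is $\rangle$, then $s$ receives letter $\rangle$ and no memory. Otherwise it receives letter $\circ$ and memory $y$.
\end{enumerate}

\begin{lemma}\label{rows}
\textup{(a)} Suppose that the seeds form an interval $I_0=[s,s']$ with $s'<s^*$ and spell a configuration. Put $I_{t+1}=[(\min I_t)^*,(\max I_t)^*+1]$. Then the sites with a letter are those of the \emph{rows} $I_t$. With $\circ$ deleted, the letters of $I_t$ spell the $t$-th successor of the configuration.

\textup{(b)} If $\Gamma_0=\{*\}$ and $*$ does not halt, then no choice of seeds produces the letter $\dagger$.
\end{lemma}
\begin{proof}
(a) The inequality $\max I_t<\min I_{t+1}$ passes from $t$ to $t+1$, so the rows are disjoint. Rule (R1) opens $I_{t+1}$. The memory then records the last letter other than $\circ$ read from $I_t$, rule (R2) applies $F$, and rule (R3) closes the row. No rule applies outside the rows, because the last site of a row has no memory.

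(b) Give each site with a letter a \emph{source}. A seed is its own source. Under (R1) a site inherits the source of its parent, and under (R2) and (R3) that of its left neighbor. We show by induction that under (R2), too, $s^*$ has the same source as $s$.

The letter of $s$ is neither $*$ nor $\langle$, so it comes from (R2) or (R3). Hence $s$ and $s-1$ have the same source. Going left from $s^*$ we see that all of $(s-1)^*,\dots,s^*-1$ have memories. So none of them is a seed, and they share their source with $s^*$. Finally $(s-1)^*$ has the source of $s-1$, by definition or by induction. This proves the claim.

Every letter is therefore derived from a single seed, and it would still appear if the other seeds were removed. Now apply (a).
\end{proof}

\subsection{Gates and wires}
We use circuits in which each wire is an output of at most one gate and an input of at most one gate. A \textsc{switch} has no input and two outputs. A \emph{setting} selects one output of every switch, and this output is \emph{active}. The other gates are:
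\begin{itemize}
\item \textsc{and} and \textsc{or}, with two inputs and one output;
\item \textsc{fork}, with one input and two outputs;
\item \textsc{alarm}, with one input and no output.
\end{itemize}
An \textsc{and} is active if both its inputs are. An \textsc{or}, a \textsc{fork} or an \textsc{alarm} is active if at least one input is. The outputs of active gates are active, and all remaining wires are inactive.

At each site, let the setting of finitely many switches encode an element of $\Gamma_0\cup\{\text{no seed}\}$. By (R1)--(R3), each statement ``$s$ has letter $y$'' or ``$s$ has memory $y$'' is a disjunction of conjunctions of switch outputs, of statements about the memory of $s-1$, and of statements about the letter of the parent. So it is computed by a finite acyclic circuit at $s$. There are two kinds of these circuits, one for heads and one for the other sites. We attach an alarm to the statement ``$s$ has letter $\dagger$''.

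Each statement about the letter of $s$ travels to $s^*$ along a \emph{long wire}. We let it leave from a \textsc{fork} of its own, the \emph{sender}, and enter an \textsc{or} of its own, the \emph{receiver}. The second output of the sender and the second input of the receiver are loose wires. Every other wire stays within one site or runs from a site to the next. A wire \emph{belongs} to the site where it starts, or to the site where it ends if no gate produces it.

We place this circuit at all sites of $\ZZ$. We denote by $\mathcal C$ the part formed by the gates at sites $s\ge s_1$ and their wires. Activity always refers to $\mathcal C$, so wires entering $\mathcal C$ from outside are inactive. An alarm is active exactly when its site has the letter $\dagger$.

\subsection{Tests}
We now give the wires values in $D$, and we add one private wire to each switch. A \emph{test} is an integer linear form $\Lambda$ in the wires. Each test has a \emph{standard center}, as follows.
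\begin{center}
\begin{tabular}{llll}
gate&wires&test&standard center\\\hline
\textsc{and}&inputs $X,Y$, output $Z$&$2X+6Y+18Z$&$8$\\
\textsc{or}&inputs $X,Y$, output $Z$&$6Z-X-Y$&$-3/2$\\
\textsc{fork}&input $X$, outputs $Y,Z$&$6X+Y+Z$&$13/2$\\
\textsc{alarm}&input $X$&$2X$&$2$\\
\textsc{switch}&outputs $X,Y$, private $Z$&$2X+Z$&$1/2$ or $3/2$\\
&&$6X-6Z+2Y$&$0$
\end{tabular}
\end{center}
The first test of a switch has standard center $1/2$ if the setting selects $X$, and $3/2$ if it selects $Y$. When $d=2$, every wire $X$ also has three \emph{filters}, placed at the site to which it belongs. These are three copies of the test $2X$, with standard centers $-2$, $2i$ and $-2i$. All values of all tests have norm at most $26$.

Suppose that a setting activates an alarm. Trace the activity back to the switches, following one active input at each \textsc{or}. The tests of the finitely many gates met in this way, together with the filters of their wires, form a \emph{certificate}.

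\begin{lemma}\label{cert}
For any values of the wires, some test of a certificate is within $1/2$ of its standard center.
\end{lemma}
\begin{proof}
Suppose not. All wires involved have values in $\{0,1\}$; for $d=2$ this is due to the filters. A switch selecting $X$ has $2X+Z\notin\{0,1\}$, so $X=1$. A switch selecting $Y$ has $2X+Z\notin\{1,2\}$, so $X=Z$, and its second test gives $Y=1$. The table shows in the same way that the value $1$ passes through each \textsc{and}, \textsc{or} and \textsc{fork} of the certificate. So the input of the alarm equals $1$, and its test equals its center, a contradiction.
\end{proof}

The converse has to hold for arbitrary centers. We say that a test $\Lambda$ with center $z\in\RR^d$ is \emph{passed} if $|\Lambda-z|\ge1$.

\begin{lemma}\label{pass}
Assign arbitrary centers to the tests at the sites $s\ge s_1$. There is a setting such that, if it activates no alarm, the wires of $\mathcal C$ can be given values passing all these tests. If the centers are within $1/8$ of the standard centers of some setting, this setting can be used.
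\end{lemma}
\begin{proof}
Two values of a test that both fail are at distance less than $2$. So a filter excludes at most one element of $D$, and we can fix for each wire two \emph{allowed} values that pass its filters. Only allowed values will be used. We record three facts.
\begin{enumerate}
\item[(i)] At most one assignment fails the test of an \textsc{and} or an \textsc{alarm}. At most one pair $(X-Z,Y)$ fails the second test of a switch. Indeed, digits have coordinates in $\{-1,0,1\}$, so different assignments or pairs give different points of $2\ZZ^d$.
\item[(ii)] All assignments failing a \textsc{fork} have the same input, and all assignments failing an \textsc{or} have the same output. Indeed, $D+D$ has diameter at most $4$.
\item[(iii)] The sums of the allowed values of two wires form a set of diameter at least $2$. Indeed, $\max\{|v+v'|,|v-v'|\}\ge2$ for nonzero $v,v'\in\ZZ^d$.
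\end{enumerate}

Let a switch select $X$ if some allowed value of $X$ fails the first test with both allowed values of $Z$. Otherwise let it select $Y$. If the centers are within $1/8$ of standard ones, the allowed values at each switch are $0$ and $1$, and this rule returns the given setting.

Assume that no alarm is active. We first treat the inactive gates other than switches. Each of them can fix its inactive inputs so that its test is passed \emph{whatever its other wires are}. For an \textsc{and}, an \textsc{alarm} or a \textsc{fork}, one inactive input avoids the value singled out by (i) or (ii). An inactive \textsc{or} has two inactive inputs, and by (iii) they can be chosen to pass the test for the output singled out by (ii). No conflict arises, since a wire is an input of at most one gate. Give arbitrary allowed values to the remaining inactive wires, except the private ones.

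Next we treat the switches and the active gates, in the order of the circuit. An active gate can pass its test by choosing its outputs, whatever its inputs are, by (i)--(iii).

Consider a switch selecting $X$, so that $Y$ is already fixed. One allowed value of $X$ fails the first test with both values of $Z$. The other allowed value then passes it with both, and we choose it. By (i), some value of $Z$ passes the second test. If the switch selects $Y$, then $X$ is already fixed. Some value of $Z$ passes the first test, and then some value of $Y$ passes the second.
\end{proof}

\section{A control system with two time scales}\label{slinks}

\subsection{Efficient blocks of links}
The following lemma allows us to work in the whole range $\lambda>1/\tau_d$.

\begin{lemma}\label{block}
Let $1<\beta<\tau_d$. For all large $n$ there are positive integers $w_1,\dots,w_n$ with sum $O(n\beta^n)$ such that every point of $\ZZ^d\cap[0,\beta^n]^d$ equals $\sum a_jw_j$ for an admissible word with $a_1=a_2=0$.
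\end{lemma}
\begin{proof}
It is enough to use at most $n-2$ links, since we can put retracted links of length $1$ in front. For $d=1$ take the powers of $2$ up to $\beta^n$.

Let $d=2$. Choose $\eta>0$ with $\tau^{1-\eta}>\beta$. Put $r=\lfloor(1-\eta)n/2\rfloor$, and let $A$ be the set of admissible words of length $r$. Let $\pi_1,\dots,\pi_4$ be the maps $\Re$, $\Im$, $\Re+\Im$, $\Re-\Im$, applied digit by digit. By the pigeonhole principle there are numbers $\nu_1,\dots,\nu_4$ and a set $B\subset A$ with $\#B\ge\#A/(3r+1)^4$ such that each $\pi_j$-fiber of $A$ meeting $B$ has size in $[\nu_j,2\nu_j)$. A word is determined by its images under $\pi_1,\pi_2$, and also by those under $\pi_3,\pi_4$. Since $\#\pi_jB\le\#A/\nu_j$, both $\nu_1\nu_2$ and $\nu_3\nu_4$ are at most $(\#A)^2/\#B$.

Up to sign, multiplication by $i$ exchanges $\pi_1$ with $\pi_2$ and $\pi_3$ with $\pi_4$. By Lemma \ref{count}, the set of admissible words
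\[
C=\{(a,0,0,ia')\mid a,a'\in B\}
\]
therefore has $\tau^{4r+o(n)}$ elements, and all its $\pi_j$-fibers have at most $\Phi=\tau^{2r+o(n)}$ elements.

Take a prime $N\in[\beta^n,2\beta^n]$, and choose $2r+2$ lengths independently and uniformly in $\{1,\dots,N\}$. Two distinct words of $C$ give the same sum in $(\ZZ/N\ZZ)^2$ with probability at most $1/N$. Every element of $D-D$ lies in the kernel of some $\pi_j$. So if the two words share no fiber, two of their digit differences are linearly independent, also modulo $N$, and the probability is $1/N^2$. The expected number of ordered pairs with equal sums is thus at most
\[
\#C+\frac{4\Phi\,\#C}{N}+\frac{(\#C)^2}{N^2}\le\frac{2(\#C)^2}{N^2}.
\]
By the Cauchy--Schwarz inequality, for some choice of lengths the sums cover at least half of $(\ZZ/N\ZZ)^2$.

We append further links, each preceded by two retracted links of length $1$, so that its digit is arbitrary. Suppose that a proportion $\chi$ of the residues is uncovered. By averaging, there is a vector $(x,y)\in\{1,\dots,N\}^2$ such that the covered set and its translate by $(x,y)$ together miss a proportion at most $\chi^2$. Two links of lengths $x$ and $y$ make this translation available. After $O(\log n)$ such steps all residues are covered.

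Each integer point of $[0,N]^2$ now differs from an available sum by $N$ times an integer vector with coordinates at most $n+1$ in absolute value. To remove this difference, append two links of each length $2^jN$ with $1\le 2^j\le n+1$. We have used $2r+O(\log n)\le n-2$ links, of total length $O(nN)$.
\end{proof}

Put $\delta=\theta^{-12}<1/300$ and $\eps=\delta/100$. Apply Lemma \ref{block} with $1/\lambda<\beta<\tau_d$ and a large even $n$. Define the integer $b$ by $\theta^b\le\beta^n<\theta^{b+1}$, and put $\sigma=\theta^{-b}$. We take $n$ so large that
\begin{equation}\label{nb}
\lambda^{-n}<\theta^b,\qquad\sigma\le\eps/10,\qquad\sigma^2(w_1+\dots+w_n)\le\eps/10.
\end{equation}
These data do not depend on the machine.

Put $\rho=3\delta/4$ and
\[
\begin{array}{llll}
R=1-2\rho,&\Omega=[0,R],&h=1-\rho&\text{if }d=1,\\
R=1-\rho,&\Omega=\{y\mid|y|\le R\},&h=(\frac12,\frac12)&\text{if }d=2.
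\end{array}
\]
Modulo $\ZZ^d$, the set $\Omega$ covers everything except a hole of radius $\rho$ around $h$. More precisely:
\begin{enumerate}
\item[(H1)] if $y\in\Omega$, then $\|y-h\|\ge\rho$;
\item[(H2)] if $\|y-h\|\ge\delta$, then $\Omega$ contains the ball of radius $\delta/4$ around some point of $y+\ZZ^d$.
\end{enumerate}
For $d=1$ both facts are clear. For $d=2$ note that the points of $h+\ZZ^2$ have norm at least $1$, and that $\|y-h\|=1-|y|$ on $[-\frac12,\frac12]^2$.

\subsection{The lengths of the links}
Give distinct labels $1,\dots,J$ to the tests of the two kinds of sites, and put $H=10^{J+1}$. Let $G$ be a large multiple of $2nb$. In this section the implied constants are computable from the circuit and \emph{independent of $G$}. In particular, a value of $G$ large enough for all later requirements can be computed.

The test with label $\alpha$ at site $s$ has the \emph{position}
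\[
G\big(H(s-2)+10^\alpha\big).
\]
Enumerate the tests as $\Lambda_g$, $g\in\ZZ$, by increasing positions $P_g$, and put $\xi_g=\theta^{P_g}$. Each difference $P_{g+1}-P_g$ is a multiple of $G$ and is at most $1.1\,GH$.

We now list links by their \emph{nominal lengths}, which will be the numbers $p_k$ in \eqref{ell}.
\begin{itemize}
\item Each test $g$ has $\lfloor R/\sigma\rfloor$ \emph{coarse links} of nominal length $\sigma/\xi_g$.
\item Each test $g$ has a \emph{ladder}. Write $P_{g+1}-P_g=b(S+2)$, and put $r_0=1$, $r_1=\lceil\theta^b\rceil$ and $r_j=\theta^{bj}$ for $j\ge2$. For each $0\le j\le S$ the ladder contains a \emph{block} of $n$ links, of nominal lengths $w_1r_j/\xi_{g+1},\dots,w_nr_j/\xi_{g+1}$.
\item Each wire $X$ is one link, of nominal length
\begin{equation}\label{wire}
\sum_g\frac{1+\delta\Lambda_{g,X}}{\xi_g}.
\end{equation}
Here $\Lambda_{g,X}$ is the coefficient of $X$ in $\Lambda_g$. The sum runs over the tests containing $X$, \emph{except that the receiver of a long wire is omitted}.
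\end{itemize}

Each nominal length is thus written as a sum of $O(1)$ \emph{terms} $c\,\theta^{-e}$, with an integer coefficient $c=O(1)$ and an integer \emph{exponent} $e$. If the link is the $k$-th one, \eqref{ell} adds to each term its \emph{echo} $(-1)^kc\,\theta^{-(e+2k+2)}$. We call a term or an echo \emph{stray} if its exponent is at distance at least $\sqrt G$ from every $P_g$.

It remains to give the links their indices $k\in\ZZ$. Let $T$ be the product of the numerator and the denominator of $\kappa$, and put
\[
M=GHT,\qquad m=(\kappa-1)M/2.
\]
Then $\lambda^m=\theta^{-M}$, and $m$ is a multiple of $G/2$. The shift $s\mapsto s+T$ preserves the set of heads and multiplies nominal lengths by $\theta^{-M}$. We require it to increase indices by $m$. Divide $\ZZ$ into \emph{slots} $[jn,jn+n-1]$. A block will fill one slot, in order. A coarse link or a wire will take the last index of a slot of its own.

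\emph{Long wires.} Let the sender, at site $s$, have position $P$ and label $\alpha$. Let the receiver have position $P'$ and label $\alpha'\ne\alpha$. The wire gets the index $k$ defined by
\begin{equation}\label{long}
2k+2=P'-P=G\big(H(s^*-s)+10^{\alpha'}-10^\alpha\big).
\end{equation}
This is the last index of a slot, and it is odd. It determines $\alpha$ and $s^*-s$, hence also $s$. So different long wires get different slots. Since $(s+T)^*=s^*+\kappa T$, the shift by $T$ increases $k$ by $m$.

The wire has coefficient $1$ in the sender and $-1$ in the receiver. The echo of the sender's summand in \eqref{wire} is
\begin{equation}\label{echo}
-(1+\delta)\theta^{-P'}=(-1+\delta\cdot(-1))\,\theta^{-P'}.
\end{equation}
Up to an integer multiple of $\theta^{-P'}$, this is the omitted summand.

The echoes coming from a filter of this wire, with label $\alpha''$, are stray. Indeed, modulo $GH$ their exponents are within $12$ of $G(10^{\alpha''}+10^{\alpha'}-10^\alpha)$. The number in parentheses is not congruent modulo $H$ to any of $10,\dots,10^J$, because $\alpha\notin\{\alpha',\alpha''\}$.

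\emph{The other listed links.} A period contains $m/n$ slots. It must hold at most $M/b$ blocks and $O(1)$ single links. By \eqref{nb}, the ratio of $M/b$ to $m/n$ is a constant smaller than $1$. So a fixed positive proportion of the slots will always be vacant. For a given block or link, only a proportion $O(G^{-1/2})$ of the slots would put the exponent of one of its echoes within $\sqrt G$ of $G\ZZ$. We can therefore place them one by one in such a way that all their echoes are stray. This also holds for the shifted copies, whose echo exponents change by multiples of $M+2m\in G\ZZ$.

\emph{Unused indices.} Give each unused index $k$ in a period a nominal length $\theta^{-e}$, where both $e$ and $e+2k+2$ are at distance at least $\sqrt G$ from $G\ZZ$. Extend this periodically.

We have defined $p_k>0$ for all $k\in\ZZ$, with $p_{k+m}=\lambda^mp_k$. We discard the negative indices and define $\ell_k$ by \eqref{ell}.

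Choose a large site $s_0\ge1$, so that all links of the sites $s\ge s_0$ lie in slots of nonnegative indices. Let $g_0$ be the last test of $s_0$. The first site of $\mathcal C$ will be $s_1=(s_0+1)^*$, and we denote its first test by $g_1$. All wires of $\mathcal C$ belong to sites $s>s_0$. A sequence of digits $a=(a_k)_{k\ge0}$ gives values to the wires, discarded wires being read as $0$, and so it defines $\Lambda_g(a)$.

\begin{proposition}\label{estimate}
If first $G$ and then $s_0$ are large enough, the following hold for all $g\ge g_0$.
\begin{enumerate}
\item[(a)] Let $K_g$ be the set of indices of the coarse links of $g$. For all digits $a_k\in D$,
\[
\Big\|\xi_g\sum_{k\ge0}a_k\ell_k-\delta\Lambda_g(a)-\sigma\sum_{k\in K_g}a_k\Big\|\le\eps.
\]
\item[(b)] The sum of $|\ell_k-p_k|$ over the coarse links and the ladder of $g$ is at most $\eps/\xi_{g+1}$.
\item[(c)] The wires of $\mathcal C$ have total length at most $\eps/\xi_{g_0}$.
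\end{enumerate}
\end{proposition}
\begin{proof}
(a) Split each $\ell_k$ into terms and echoes, and note that $\|a_kt\|\le\|t\|$ for real $t$. The coarse terms of $g$, the $g$-th summands of \eqref{wire} and, if $g$ is a receiver, the echo \eqref{echo} contribute exactly $\delta\Lambda_g(a)+\sigma\sum_{K_g}a_k$ modulo $\ZZ^d$.

After multiplication by $\xi_g$, the ladder of $g$ has total nominal length at most $2\sigma^2\sum w_i\le\eps/5$. In the ladder of $g-1$, the terms of the blocks $0$ and $1$ become integers. By \eqref{pisot} its other terms contribute at most $\sum_{j\ge2}\sigma^j\sum w_i\le\eps/5$.

Every remaining term or echo has its exponent at distance at least $\sqrt G$ from $P_g$. By periodicity these exponents lie in $O(m)=O(G)$ arithmetic progressions, with differences $M$ or $\kappa M$. By \eqref{pisot} their total contribution is $O(G\theta^{-\sqrt G})$, which is below $\eps/2$ for large $G$.

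(b) These links have total nominal length at most $2/\xi_g$. The ratio $\xi_{g+1}/\xi_g$ is bounded, and $\ell_k/p_k\to1$. So (b) holds when $s_0$ is large, and such an $s_0$ can be computed.

(c) A test contains at most three wires. So the total length is $O(\sum_{g>g_0}1/\xi_g)=O(\theta^{-G})/\xi_{g_0}$.
\end{proof}

\subsection{Integer weights}\label{sint}
Let $\theta=\varphi$ and $\kappa=3$, which is the case $q=\varphi^2$. Then $m=M$ and $c_k=p_k\varphi^k$. Before applying \eqref{ell}, add to each term $c\,\varphi^{-e}$ of $p_k$ its \emph{mirror} $(-1)^{k-e}c\,\varphi^{-(2k-e)}$. The two add up to
\[
c\,\big(\varphi^{k-e}+(-\varphi)^{-(k-e)}\big)\varphi^{-k}\in\ZZ\varphi^{-k}.
\]
The weights become integers. They are still periodic, because the shift preserves $k-e$. We check that Proposition \ref{estimate} remains true, with $p_k$ in (b) still denoting the original nominal length.

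First, we can arrange that $k-e\ge GH$ for all terms. For a long wire starting at $s$, formula \eqref{long} gives $k\ge GH(s-\frac1{10})$, while $e\le GH(s-2+\frac1{10})+12$. Any other listed link can be moved forward by a multiple of $m$, and for an unused index we can lower $e$ by a multiple of $G$. Each mirror is then at most $\varphi^{-2GH}$ times its term in absolute value. So the lengths stay positive, and (b) and (c) persist, since $\xi_{g+1}/\xi_g\le\varphi^{1.1GH}$.

Second, we can make the mirrors and their echoes stray, so that the proof of (a) still applies. Their exponents are $2k-e$ and $4k+2-e$. For links other than long wires this excludes a further proportion $O(G^{-1/2})$ of the choices. For a long wire these exponents are, modulo $GH$, within $14$ of
\[
G(10^{\alpha'}-10^\alpha-10^{\alpha''})\quad\text{and}\quad G(2\cdot10^{\alpha'}-2\cdot10^\alpha-10^{\alpha''}),
\]
where $\alpha''$ labels the sender or a filter. A congruence modulo $H$ between a number in parentheses and one of $10,\dots,10^J$ would be an equality. This is impossible modulo $9$.

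\section{A description of the reachable set via tests}\label{sreach}

A target $x\in\RR^d$ gives every test a center $z_g(x)$, defined by
\[
\delta z_g(x)\equiv\xi_gx-h\pmod{\ZZ^d},\qquad\delta z_g(x)\in[-\tfrac12,\tfrac12)^d.
\]

\subsection{Unreachable and reachable targets}

\begin{lemma}\label{out}
Let a certificate consist of tests $g\ge g_1$. If $z_g(x)$ is within $1/8$ of the standard center for each of them, then $x\notin E$.
\end{lemma}
\begin{proof}
Let $x=\sum a_k\ell_k$ with $a_k\in D$. The point $\sigma\sum_{K_g}a_k$ lies in $\Omega$. By Proposition \ref{estimate}(a) and (H1),
\begin{equation}\label{nec}
\delta\,|z_g(x)-\Lambda_g(a)|\ge\|\xi_gx-\delta\Lambda_g(a)-h\|\ge\rho-\eps=0.74\,\delta
\end{equation}
for all $g\ge g_1$. Since $0.74-1/8>1/2$, this contradicts Lemma \ref{cert}.
\end{proof}

Let $o=1/2$ if $d=1$ and $o=0$ if $d=2$, and put
\[
U=\big\{x\ \big|\ |\xi_{g_0}x-o|<\tfrac1{10},\ \ \|\xi_gx-o\|<\tfrac1{10}\text{ for }g_0<g<g_1\big\}.
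\]
This set is open. It is not empty, because $\xi_{g+1}/\xi_g\ge\theta^G$ is large. For $d=2$ it contains the origin.

\begin{lemma}\label{in}
Let $x\in U$. If the wires of $\mathcal C$ have values that pass all tests $g\ge g_1$ with centers $z_g(x)$, then $x\in E$.
\end{lemma}
\begin{proof}
Use these values as digits. Give the digit $0$ to all other wires, to the unused indices, and to the coarse links and ladders of the tests $g<g_0$. Then
\[
\|\xi_gx-\delta\Lambda_g(a)-h\|\ge\delta\qquad\text{for all }g>g_0.
\]
For $g\ge g_1$ this holds because $\delta(z_g(x)-\Lambda_g(a))$ has norm at least $\delta$, and is at distance at least $\frac12-26\delta$ from the nonzero lattice points. For $g_0<g<g_1$ it follows from $x\in U$ and $\|o-h\|\ge\frac12-\rho$. By (H2) there are points $t_g\equiv\xi_gx-\delta\Lambda_g(a)$ modulo $\ZZ^d$ such that $\Omega$ contains the ball of radius $\delta/4$ around $t_g$.

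We choose the digits of the coarse links and the ladder of $g$ successively for $g=g_0,g_0+1,\dots$ Let $y_g$ be $x$ minus the contribution of all wires and of the coarse links and ladders of the tests before $g$. We maintain the condition
\begin{equation}\label{inv}
\Omega\text{ contains the ball of radius }\delta/8\text{ around }\xi_gy_g.
\end{equation}
It holds for $g_0$ by the definition of $U$ and Proposition \ref{estimate}(c).

Assume \eqref{inv} for $g$. With $\mathbf 1=(1,\dots,1)\in\RR^d$, put
\[
Y=\xi_gy_g-\frac{\xi_g}{\xi_{g+1}}\big(t_{g+1}-\tfrac12\mathbf 1\big).
\]
Round the coordinates of $Y$ down to obtain $Y'\in\sigma\ZZ^d$. For large $G$ we have $|Y'-\xi_gy_g|\le3\sigma$, so $Y'\in\Omega$. Hence $Y'/\sigma$ is a sum of $\lfloor R/\sigma\rfloor$ digits, which we give to the coarse links.

The remainder $(Y-Y')\xi_{g+1}/\xi_g$ lies in $[0,r_{S+1})^d$. Since $r_{j+1}/r_j\le\lceil\theta^b\rceil$, a point of $[0,r_{j+1})^d$ is brought into $[0,r_j)^d$ by subtracting $r_j$ times an integer point of $[0,\theta^b]^d$. By Lemma \ref{block}, the block $j$ can do this. We use the blocks $j=S,\dots,0$ in turn. Proposition \ref{estimate}(b) then shows that the coordinates of $\xi_{g+1}y_{g+1}-t_{g+1}$ are at most $\frac12+\eps$ in absolute value.

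On the other hand, the coarse links of $g+1$ have not yet been used. So Proposition \ref{estimate}(a), with all digits not yet chosen set to $0$, gives $\|\xi_{g+1}y_{g+1}-t_{g+1}\|\le\eps$. The two bounds together imply $|\xi_{g+1}y_{g+1}-t_{g+1}|\le\eps$, and \eqref{inv} follows for $g+1$.

By \eqref{inv} we have $y_g\to0$, so $x=\sum a_k\ell_k$. Every slot carries an admissible word that begins with two zeros. Hence $x\in E$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sproofs}

\subsubsection{Proof of Theorems \ref{tW}(a) and \ref{tL}(a)}
Given a Turing machine, carry out the construction with $\Gamma_0=\{*\}$. Take $\theta=\varphi$ and $\kappa$ as after \eqref{ell}, and use Section \ref{sint} if $q=\varphi^2$. All steps are effective.

\emph{Suppose that the machine does not halt.} By Lemma \ref{rows}(b), no setting activates an alarm. Lemmas \ref{pass} and \ref{in} give $U\subset E$. For $d=2$ this is local controllability.

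For $d=1$, let $g$ be a sufficiently late alarm test. Its wire is longer than $x=h/\xi_g$, so any representation of $x$ has $\Lambda_g(a)=0$. Since $z_g(x)=0$, formula \eqref{nec} shows that $x\notin E$. Thus the gaps of $E$ accumulate at $0$. The set $E$ has interior points and is not a finite union of intervals, so it is a Cantorval by \cite{GN,NS}.

\emph{Suppose that the machine halts.} For each large site $s$, the setting whose only seed is $s$ activates an alarm, and so gives a certificate $C_s$. By Lemma \ref{rows}(a), its gates lie in a fixed number of rows, of bounded lengths. Hence $C_s$ lies within bounded distance of $s$ in the graph joining each site $s'$ to $s'+1$ and $(s')^*$. This graph has bounded degree. So the certificates have bounded size, and each test lies in boundedly many of them.

It follows that there are constants $c>0$ and $C\in\ZZ$ with the following property. For all large $N$ we can select at least $cN$ pairwise disjoint certificates $C_s$ with $N\le s\le2N$. Each has at most $C$ tests, and all these tests satisfy $g_1<g\le CN$.

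Let $\mathcal D_g$ be the partition of $\RR^d$ into dyadic cubes with side in $(\delta/(32\xi_g),\delta/(16\xi_g)]$. For a test $g$ in a selected certificate, let $A_g$ be the union of the cubes of $\mathcal D_g$ on which $z_g(x)$ is within $1/8$ of the standard center. The set $A_g$ contains every cube of $\mathcal D_g$ that meets a certain translate of the lattice $\xi_g^{-1}\ZZ^d$. The cubes of $\mathcal D_{g-1}$ are much larger than $1/\xi_g$. So $A_g$ fills at least a fixed proportion $c'>0$ of each of them.

Take $x$ uniformly distributed in a large cube with integer vertices that contains $E$. Conditionally on all earlier events, each $A_g$ has probability at least $c'$. So the indicators of these events stochastically dominate independent Bernoulli variables with mean $c'$. The probability that no selected certificate has all its events occurring is therefore at most $(1-(c')^C)^{cN}$.

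By Lemma \ref{out}, this bounds the proportion of the cubes of $\mathcal D_{CN}$ that meet $E$. The sides of these cubes decrease by a bounded factor when $N$ increases by $1$. Hence $\overline{\dim}_BE<d$. For $d=1$, the set $E$ is then a Cantor set. \qed

\subsubsection{Proof of Theorem \ref{tI}}
Carry out the construction once, with a universal $F$, with $\Gamma_0=\Gamma$, and with integer weights. Given a configuration, write it with seeds on an interval $[s,s']$ such that $s\ge s_1^*$ and $s'<s^*$. Encode ``no seed'' in a fixed way at all other sites. Let $z_g^0$ be the standard centers of this setting.

Let $t_g\in\sigma\ZZ^d$ be obtained by rounding down $o$ if $g_0\le g<g_1$, and $h+\delta z_g^0$ if $g\ge g_1$. Put
\[
x=\sum_{g\ge g_0}t_g/\xi_g.
\]
The sequences $(t_g)$ and $(P_{g+1}-P_g)$ are eventually periodic. So $x$ lies in $\QQ(\theta)^d$ and can be computed from the configuration.

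By \eqref{pisot}, both $\|\xi_gx-t_g\|$ and $|\xi_{g_0}x-t_{g_0}|$ are $O(\theta^{-G})$, uniformly in $g$ and in the configuration. We may assume that they are at most $\eps$. Then $x\in U$, and $|z_g(x)-z_g^0|\le(2\sigma+\eps)/\delta<1/8$ for $g\ge g_1$.

By Lemma \ref{rows}(a), the setting activates an alarm exactly when the configuration halts. If it halts, the resulting certificate lies at sites not before $s_1$, because $s\ge s_1^*$. So $x\notin E$ by Lemma \ref{out}. If it does not halt, $x\in E$ by Lemmas \ref{pass} and \ref{in}. Passing from \eqref{ell} to \eqref{model} multiplies $x$ by $\varphi/\sqrt5\in\QQ(\sqrt5)$. \qed

\subsubsection{Proof of Theorem \ref{tQ}}
Repeat the two proofs with $\theta=2$ and $\kappa=5$, which is allowed because $\lambda=2^{-1/2}>1/\tau_d$. All lengths and targets are rational, and $m=2M$. When $k$ increases by $m$, the numbers $p_k$ and $\ell_k-p_k$ are multiplied by $2^{-M}$ and $2^{-5M}$, respectively. This gives the recurrence. \qed

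\begin{remark}[Iterated Function Systems]
In Theorem \ref{tQ}, the set $L(\ell)$ is the image under $(x,y)\mapsto x+y$ of the attractor of the maps
\[
(x,y)\mapsto(2^{-M}x,2^{-5M}y)+\sum_{k<m}u_k\,(p_k,\ell_k-p_k),\qquad u\in\{0,1\}^m.
\]
So interior, positive measure, full dimension and membership are undecidable for one fixed projection of planar self-affine sets with rational data and a common diagonal linear part. This does not settle the questions of \cite{JK}, which concern the attractors themselves.
\end{remark}

\begin{remark}[The role of the Fibonacci numbers]
Take $q=\varphi^2$ and integer weights, and replace $f_k$ by $\varphi^k$. Then $L(\ell)$ is a self-similar set with ratio $\varphi^{-m}$ and translations in $\ZZ[\varphi]$. Its dimension is given by the spectral radius of a computable integer matrix \cite{NW}, and it has interior points exactly when this dimension is $1$ \cite{Zer}. So the problem of Theorem \ref{tL} becomes decidable once the exponentially small correction in \eqref{binet} is dropped.
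\end{remark}

\section{Conclusions}

We studied right-angle Fibonacci manipulators with periodic weights, for scaling ratios that are rational powers of $\varphi$. Below $\varphi\tau$ their local controllability is undecidable, and above it they are never locally controllable. Since controllability corresponds to non-halting, below the threshold the controllable designs cannot even be enumerated. No effective list of sufficient conditions, of the kind given in \cite{LLV}, can therefore cover them all.

The proof uses weights of unbounded period, the lattice generated by a right angle, and the rational relation between $\log q$ and $\log\varphi$. It leaves open the decidability of the same problems for other angles, for rational $q$, and for the unweighted manipulator.

\end{document}
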